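\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathrm{prox}}

\title{A Change-of-Variables Proof of Sharp Asymptotics\\
for Inference in Binary Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Taheri, Pedarsani and
Thrampoulidis on the high-dimensional performance of convex empirical risk
minimization in binary models with Gaussian features. A change of variables
shows that the estimator's margins, after an explicit correction, have a joint
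density at most $4\sqrt n$ times the standard Gaussian density, where $n$ is the
dimension. The theorem then follows from the law of large numbers and two
convexity inequalities. The proof uses no Gaussian comparison inequality,
minimax theorem, message passing or random matrix asymptotics. It covers every
convex loss, gives almost sure convergence, and removes the hypothesis that the
set of minimizers is bounded.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
When the number of parameters $n$ is comparable to the number of observations
$m$, the error of a convex estimator typically does not vanish. For Gaussian
features it converges to a constant, which is determined by a few scalar
equations. Taheri, Pedarsani and Thrampoulidis \cite[Theorem 2.1]{TPT20} gave
such a characterization for binary models and general convex losses. Their
results on optimal loss functions are built on it.

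The equations are simple, but the known ways of justifying them rely on
substantial theories. This paper shows that they are the optimality conditions
of the estimator itself, written in terms of a vector that is nearly Gaussian.
Proving that this vector is nearly Gaussian amounts to comparing two
determinants.

Section \ref{sec:problem} describes the model, Section \ref{sec:contrib} lists
the contributions, and Section \ref{sec:related} reviews earlier work.

\medskip\noindent\textbf{Notation.}
The Euclidean norm is $\|\cdot\|$. The unit sphere $\mathbb S^d\subset\R^{d+1}$
has area $|\mathbb S^d|$. In any dimension, $\varphi_\eps$ is the density of
$\mathcal N(0,\eps^2I)$, and $\varphi=\varphi_1$. For a symmetric matrix $H$, we
write $e_j(H)$ for the $j$th elementary symmetric polynomial of its eigenvalues,
so that $\det(I+rH)=\sum_j r^je_j(H)$.

\subsection{Problem statement}\label{sec:problem}
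\noindent\textbf{Model.}
An unknown unit vector $x_0\in\R^n$ generates labels
$y_i=f(a_i^Tx_0)\in\{\pm1\}$ for $i=1,\dots,m$. The label function $f$ may be
random. Its randomness is then independent across observations and independent
of the features.

\begin{ass}[Gaussian features]\label{ass}
The vectors $a_1,\dots,a_m$ are independent with law $\mathcal N(0,I_n)$.
\end{ass}

\noindent\textbf{Loss function.}
For a convex function $\ell:\R\to\R$, the estimator $\hat x_\ell$ minimizes
\begin{equation}\label{eq:erm}
F(x):=\frac1m\sum_{i=1}^m\ell(y_ia_i^Tx).
\end{equation}
We impose no smoothness, strict convexity or growth condition on $\ell$.

\medskip\noindent\textbf{Performance measure.}
The quantity of interest is
$\mathrm{corr}(\hat x_\ell;x_0):=\hat x_\ell^Tx_0/\|\hat x_\ell\|$.

\subsection{Contributions and organization}\label{sec:contrib}
\begin{itemize}
\item \textbf{Sharp asymptotics.} We prove \cite[Theorem 2.1]{TPT20} in full.
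Existence and uniqueness of the minimizer become part of the conclusion. See
Section \ref{sec:main} for the statement.
\item \textbf{A density bound.} For smooth, strongly convex losses, the
corrected margins have density at most $4\sqrt n\,\varphi$. The bound is
non-asymptotic and does not depend on the loss, so an arbitrary loss can be
smoothed at no cost. See Section \ref{sec:density}.
\item \textbf{No min-max problem.} The estimator is located by a single convex
function of two variables, which is written down directly from the solution of
the equations. See Appendices \ref{app:moreau} and \ref{app:proof}.
\end{itemize}
Section \ref{sec:density} and the two appendices contain the entire argument.
Beyond calculus and linear algebra, it uses a fourth-moment bound, the
Borel--Cantelli lemma and textbook facts on convex functions. Table \ref{tab}
compares it with the original route.

\begin{table}[h]
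\centering\small
\begin{tabular}{p{0.25\textwidth}p{0.35\textwidth}p{0.3\textwidth}}
\toprule
Task & Route of \cite{TPT20,TAH18} & This paper\\
\midrule
Remove the random matrix & Duality and the convex Gaussian min-max theorem &
A change of variables, carried out in full\\[2pt]
Reduce to scalars & Min-max interchanges, ending in a four-variable saddle
problem & Two inequalities and a two-variable convex function\\[2pt]
Bound the primal and dual variables in advance & Required & Not required\\
\bottomrule
\end{tabular}
\caption{The main steps of the two proofs.}\label{tab}
\end{table}

\subsection{Related work}\label{sec:related}
Three lines of work are closest to ours. We invoke none of their theorems.

\medskip\noindent\emph{(a) Sharp asymptotics for convex estimators.}
The shortest route we know to the theorem for general losses is the convex
Gaussian min-max theorem (CGMT) \cite{TOH15,TAH18}, which rests on Gordon's
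inequality \cite{Gor88}; see \cite{GMH26} for a recent extension. The argument
in \cite[Appendix B]{TPT20} follows this route. It is presented as a sketch, and
refers to earlier papers for compactness, for a min-max interchange and for the
convergence of the optimizers. From it we keep the initial rotation and the use
of the expected Moreau envelope. Other routes are approximate message passing
(AMP) \cite{DM16,SC19} and leave-one-out analysis \cite{ElK18}. Koriyama and
Bellec \cite{KB25} determine when the equations are solvable, for a class of
differentiable, strictly convex losses. They read the equations as optimality
conditions of an infinite-dimensional convex program, and Lemma \ref{lem:psi} is
in that spirit.

\medskip\noindent\emph{(b) Corrected residuals.}
Adding a multiple of the loss gradient to the fitted values to restore
normality is the Onsager correction of AMP. Approximate normality after such a
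correction is studied in \cite{BS21,Bel22}. Malik and Hassibi \cite{MH26} relate
the Gaussian noise of AMP to the Gaussian vectors of the CGMT. The form of our
correction is therefore known. What we have not found in the literature is the
pointwise bound on its joint density.

\medskip\noindent\emph{(c) The Kac--Rice formula and integral geometry.}
Step 1 in Section \ref{sec:density} is a Kac--Rice computation, which we derive
directly. Maillard, Ben Arous and Biroli \cite{MBB19} applied this method to
empirical risks. Asgari, Montanari and Saeed \cite{AMS25} used it to obtain sharp
asymptotics for smooth, strictly convex problems, and theirs is the closest work
in method. They treat more general models, and they need the limiting spectrum
of the Hessian and the analysis of a rate function. Here the Hessian determinant
is bounded by a Jacobian and never has to be evaluated asymptotically. This
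pairing is suggested by conic integral geometry, where the same curvature terms
appear in the law of the solution of a random conic program \cite{AB12} and in
the Steiner formula \cite{MT13}. For phase transitions, the kinematic and Steiner
formulas were combined in \cite{ALMT14}.

\section{Sharp performance guarantees}\label{sec:main}

\subsection{Definitions}
\noindent\textbf{Moreau envelopes.}
For $\lambda>0$, let
\[
\M(w;\lambda):=\min_{p\in\R}\Big\{\ell(p)+\frac{(w-p)^2}{2\lambda}\Big\}.
\]
We write $\prox(w;\lambda)$ for the minimizer and $\M'$ for the derivative of
$\M$ in $w$.

\medskip\noindent\textbf{A system of equations.}
Let $G$ and $S$ be independent standard normal variables, and put $Z:=Sf(S)$.
The system of \cite{TPT20}, in the unknowns $\mu\in\R$, $\alpha\ge0$ and
$\lambda>0$, is
\begin{equation}\label{eq:system}
\E[ZB]=0,\qquad \lambda^2\delta\,\E[B^2]=\alpha^2,\qquad
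\lambda\delta\,\E[GB]=\alpha,\qquad\text{where } B:=\M'(\mu Z+\alpha G;\lambda).
\end{equation}

\subsection{Asymptotic prediction}

\begin{thm}[Sharp asymptotics]\label{thm:main}
Suppose that Assumption \ref{ass} holds, that $\ell:\R\to\R$ is convex, and that
$n\to\infty$ with $m/n\to\delta>1$. Suppose that \eqref{eq:system} has a unique
solution $(\mu,\alpha,\lambda)$. Then, almost surely, \eqref{eq:erm} has exactly
one minimizer $\hat x_\ell$ for all large $n$, and
\begin{equation}\label{eq:limits}
\mathrm{corr}(\hat x_\ell;x_0)\to\frac{\mu}{\sqrt{\mu^2+\alpha^2}},
\qquad
\|\hat x_\ell-\mu x_0\|^2\to\alpha^2 .
\end{equation}
\end{thm}

Appendix \ref{app:proof} deduces the theorem from the bound in the next section.

\begin{remark}[On the hypotheses]
The statement in \cite{TPT20} also assumes that $\mu\ne0$ and that the set of
minimizers is bounded. We need neither assumption. The data for different values
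of $n$ may be coupled in any way.
\end{remark}

\begin{remark}[Why $\lambda>0$ and $\alpha>0$]\label{rem:alpha}
The range of $\lambda$ is written as $\lambda\ge0$ in \cite{TPT20}, but the
envelope, and hence the system, is defined there only for $\lambda>0$.
Uniqueness then forces $\alpha>0$. Indeed, if $\alpha=0$, the second equation
gives $B=0$, so $\mu Z$ minimizes $\ell$ almost surely. In that case
$(\mu,0,\lambda')$ is a solution for every $\lambda'>0$.
\end{remark}

\section{On the distribution of the margins}\label{sec:density}

Rotate coordinates so that $x_0$ is the first basis vector. Let $A$ be the
$m\times n$ matrix with rows $A_i^T=y_ia_i^T$, so that $Ax$ is the vector of
margins. Split off its first column as $A=[z,\tilde A]$. The entries of $z$ are
independent copies of $Z$. The labels depend on the features only through their
first coordinates, so $\tilde A$ is a standard Gaussian matrix independent of
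$z$. Since $|Z|=|S|$, the variable $Z$ has a density and finite moments of all
orders. In particular, $A$ has a density.

\begin{thm}[Density bound]\label{thm:density}
Let $m>n\ge3$ and $d:=n-2$. Let $L:\R^m\to\R$ be $C^2$ and strongly convex, with
$\nabla L(0)\ne0$. Let $\hat x=(\hat s,\tilde x)\in\R\times\R^{n-1}$ minimize
$L(Ax)$, and put $\hat t:=\|\tilde x\|$ and $\hat b:=\nabla L(A\hat x)$. Then
$\hat t>0$ and $\hat b\neq0$ almost surely. Given $z$, the vector of corrected
margins
\begin{equation}\label{eq:g}
\hat g:=\frac{A\hat x-\hat sz}{\hat t}+\sqrt d\,\frac{\hat b}{\|\hat b\|}
\end{equation}
has a density on $\R^m$ that is at most $4\sqrt n\,\varphi$.
\end{thm}

\begin{remark}[Where the equations come from]
Take $L(u)=\sum_i\ell(u_i)$ and $\hat\lambda:=\hat t\sqrt d/\|\hat b\|$. Then
\eqref{eq:g} reads $\hat sz+\hat t\hat g=A\hat x+\hat\lambda\hat b$, which means
that $\hat b_i=\M'(\hat sz_i+\hat t\hat g_i;\hat\lambda)$. Since $A^T\hat b=0$,
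\[
z^T\hat b=0,\qquad \hat\lambda^2\|\hat b\|^2/d=\hat t^{\,2},\qquad
\hat\lambda\,\hat g^T\hat b/d=\hat t .
\]
This is exactly \eqref{eq:system}, with $m/d$ in place of $\delta$ and with
averages over the pairs $(z_i,\hat g_i)$ in place of expectations.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Almost surely $A$ has rank $n$, so $\hat x$ is well defined. If $\hat b=0$, the
range of $A$ contains the minimizer of $L$, which is a fixed nonzero vector. If
$\hat b\neq0$ and $\tilde x=0$, then $\hat b$ is the gradient of $L$ at its
minimizer on the line $\R z$. It is thus determined by $z$, and yet
$\tilde A^T\hat b=0$. Both events have probability zero.

From now on we condition on $z$. For $s,t\in\R$ and $v\in\R^m$, put
\[
X:=[z,v],\qquad b:=\nabla L(sz+tv),\qquad D:=\nabla^2L(sz+tv).
\]
On the open set $\Oc:=\{(s,t,v):t>0,\ v\notin\R z,\ b\ne0\}$, also put
\[
\nu:=\frac b{\|b\|},\qquad P:=I-\nu\nu^T,\qquad
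K:=D-DX(X^TDX)^{-1}X^TD,\qquad H:=\frac t{\|b\|}PKP .
\]
The matrix $K$ is positive semidefinite, because $D^{-1/2}KD^{-1/2}$ is an
orthogonal projection. Hence so is $H$.

For $v\notin\R z$, let $(s_v,t_v)$ minimize $L(sz+tv)$ over $\R^2$. It is the
solution of $X^Tb=0$, and it is $C^1$ in $v$ by the implicit function theorem.
On the open set $\Omega:=\{v:(s_v,t_v,v)\in\Oc\}$, we regard the quantities
above as functions of $v$ by evaluating them at $(s_v,t_v,v)$. Define
\[
T(v):=v+\sqrt d\,\nu(v),\qquad v\in\Omega .
\]
The vector $\hat v:=\tilde A\tilde x/\hat t$ lies in $\Omega$, and
$(s_{\hat v},t_{\hat v})=(\hat s,\hat t)$. Therefore $\hat g=T(\hat v)$. We
compute the density of $\hat v$ and the Jacobian of $T$, and then compare them.

\medskip\noindent\underline{Step 1: $\hat v$ has density $c_d\,e_d(H)\,\varphi$
on $\Omega$, where $c_d:=d!\,|\mathbb S^d|\,(2\pi)^{-d/2}$.}

\smallskip\noindent
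We use the following observation twice. If $\Phi$ is $C^2$ and strongly convex
on a Euclidean space, then $\nabla\Phi$ is a diffeomorphism. Hence
\begin{equation}\label{eq:tilt}
\varphi_\eps(\nabla\Phi(x))\,\det\nabla^2\Phi(x)\,dx
\end{equation}
is the law of $(\nabla\Phi)^{-1}(\eps\xi)$ for a standard normal vector $\xi$.
As $\eps\to0$, this probability measure converges weakly to the point mass at
the minimizer of $\Phi$.

Let $h\ge0$ be continuous with compact support in $\Oc$. Write $x=(s,t\theta)$
with $t>0$ and $\theta\in\mathbb S^d$, so that $dx=t^d\,ds\,dt\,d\theta$.
Integrate $h(s,t,\tilde A\theta)$ against \eqref{eq:tilt} for $\Phi(x)=L(Ax)$,
and take expectations. By rotational invariance of $\tilde A$, the expected
integrand does not depend on $\theta$, so we may take $\theta$ to be the first
basis vector. Write $A=[z,v,\Gamma]$, where $v\in\R^m$ and
$\Gamma\in\R^{m\times d}$ are independent and standard Gaussian. Then
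$\nabla\Phi=(X^Tb,\Gamma^Tb)$, and Schur's formula gives
$\det\nabla^2\Phi=\det(X^TDX)\det(\Gamma^TK\Gamma)$. Therefore
\begin{equation}\label{eq:kr}
\E\,h(\hat s,\hat t,\hat v)=\lim_{\eps\to0}\ |\mathbb S^d|\;
\E_v\int h\,J_\eps\cdot\varphi_\eps(X^Tb)\det(X^TDX)\,ds\,dt,
\end{equation}
where
\[
J_\eps:=t^d\,\E_\Gamma\big[\varphi_\eps(\Gamma^Tb)\det(\Gamma^TK\Gamma)\big].
\]

The vector $\Gamma^T\nu$ is standard normal in $\R^d$ and independent of
$P\Gamma$. Substituting $\Gamma^T\nu=\eps\xi/\|b\|$ in the integral over this
vector gives
\[
J_\eps=\Big(\frac t{\|b\|}\Big)^d\,
\E_{\Gamma,\xi}\Big[\varphi\Big(\frac{\eps\xi}{\|b\|}\Big)
\det(\Gamma_\eps^TK\Gamma_\eps)\Big],
\qquad \Gamma_\eps:=P\Gamma+\frac{\eps\,\nu\xi^T}{\|b\|},
\]
with $\xi$ standard normal and independent of $\Gamma$. So, uniformly on the
support of $h$,
\[
J_\eps\to(2\pi)^{-d/2}\,\E_\Gamma\det(\Gamma^TH\Gamma)
=(2\pi)^{-d/2}\,d!\,e_d(H).
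\]
For the equality, diagonalize $H$ and apply the Cauchy--Binet formula. Each
$d\times d$ minor of $\Gamma$ has second moment $d!$.

The remaining factors in \eqref{eq:kr} form the measure \eqref{eq:tilt} for
$\Phi(s,t)=L(sz+tv)$. By bounded convergence,
\[
\E\,h(\hat s,\hat t,\hat v)
=c_d\int_\Omega h(s_v,t_v,v)\,e_d(H)\,\varphi(v)\,dv .
\]
Since $h$ is arbitrary and $(\hat s,\hat t,\hat v)\in\Oc$ almost surely, Step 1
follows.

\medskip\noindent\underline{Step 2: $T$ is injective, with Jacobian determinant
$\det(I+\sqrt d\,H)$.}

\smallskip\noindent
Suppose that $T(v)=T(v')$, and mark the quantities at $v'$ with a prime. We may
assume $L(s'z+t'v')\le L(sz+tv)$. Since $b$ is orthogonal to $z$ and $v$,
convexity gives $t'b^Tv'\le0$, and so $\nu^Tv'\le0$. Then
\[
\sqrt d=\nu^TT(v)=\nu^TT(v')\le\sqrt d\,\nu^T\nu' .
\]
This forces $\nu=\nu'$, and hence $v=v'$.

Next, let a dot denote the derivative in $v$ along a direction $w$ orthogonal to
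$b$. We have $\dot b=D\big(tw+X(\dot s,\dot t)^T\big)$. Differentiating $X^Tb=0$
gives $X^T\dot b=0$, because $w^Tb=0$. Eliminating $(\dot s,\dot t)$ yields
$\dot b=tKw$, and so $\dot\nu=P\dot b/\|b\|=Hw$. Thus the Jacobian matrix $N$ of
$\nu$ satisfies $NP=H$. It also satisfies $N=PN$, since $\|\nu\|=1$. Hence
\[
\det(I+\sqrt d\,N)=\det(I+\sqrt d\,PN)=\det(I+\sqrt d\,NP)=\det(I+\sqrt d\,H).
\]

\medskip\noindent\underline{Step 3: Comparison.}

\smallskip\noindent
Since $H$ is positive semidefinite, all terms of
$\det(I+\sqrt d\,H)=\sum_jd^{j/2}e_j(H)$ are nonnegative. The determinant is
therefore positive and at least $d^{d/2}e_d(H)$. Since $\nu$ is orthogonal to
$v$, we also have $\varphi(v)=e^{d/2}\varphi(T(v))$. The density of $\hat g$
vanishes outside $T(\Omega)$, and at the point $T(v)$ it equals
\[
\frac{c_d\,e_d(H)\,\varphi(v)}{\det(I+\sqrt d\,H)}
\le c_d\,(e/d)^{d/2}\,\varphi(T(v)).
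\]
The duplication formula gives $c_d=2^{1+d/2}(d/2)!$. By Stirling's bound,
$c_d(e/d)^{d/2}\le2\sqrt{\pi d}\,e^{1/(6d)}\le4\sqrt n$.
\end{proof}

\section{Conclusion}
For a smooth, strongly convex loss, the estimator solves a sample version of
\eqref{eq:system} exactly. Every event for that sample is at most $4\sqrt n$
times as likely as it is for an independent sample from the law of $(Z,G)$. This
is enough to obtain the sharp asymptotics for all convex losses. A natural next
question is whether a similar density bound holds in the presence of a
regularizer.

\appendix

\section{Properties of Moreau envelopes}\label{app:moreau}

\subsection{Basic facts}
We use the following standard facts \cite{RW98}. The map $\prox(\cdot;\lambda)$
is $1$-Lipschitz. We have $p=\prox(w;\lambda)$ if and only if
$(w-p)/\lambda\in\partial\ell(p)$, and in that case
$\M'(w;\lambda)=(w-p)/\lambda$. Since $\partial\ell(p)$ is never empty,
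$\prox(\cdot;\lambda)$ maps onto $\R$.

The envelope is jointly convex in $(w,\lambda)$, as a partial minimum of a
jointly convex function. Moreover, $\ell$ has an affine minorant and
\[
\ell(\prox(w;\lambda))\le\M(w;\lambda)\le\ell(0)+w^2/(2\lambda).
\]
So for fixed $\lambda$, both $\ell(\prox(w;\lambda))$ and $\M(w;\lambda)$ are
$O(1+w^2)$, however fast $\ell$ grows.

\subsection{A convex function minimized at $(\mu,\alpha)$}
Let $(\mu,\alpha,\lambda)$ be the unique solution of \eqref{eq:system}, and
recall from Remark \ref{rem:alpha} that $\alpha>0$. Put
\[
W:=\mu Z+\alpha G,\qquad U:=\prox(W;\lambda)=W-\lambda B,\qquad
\Psi_*:=\E\,\ell(U).
\]
For $s\in\R$ and $t>0$, define
\[
\lambda_t:=\frac{\lambda t}{\alpha},\qquad
\Psi(s,t):=\E\,\M(sZ+tG;\lambda_t)-\frac{t^2}{2\lambda_t\delta}.
\]
The last term is linear in $t$. So $\Psi$ is finite and convex, and hence
continuous.

\begin{lem}\label{lem:psi}
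We have $\Psi(\mu,\alpha)=\Psi_*>\inf\ell$, and $\Psi(s,t)>\Psi_*$ for all
$(s,t)\ne(\mu,\alpha)$.
\end{lem}

\begin{proof}
Since $\M(W;\lambda)=\ell(U)+\lambda B^2/2$, the second equation in
\eqref{eq:system} gives $\Psi(\mu,\alpha)=\Psi_*$. The same equation gives
$\E B^2>0$, so $\ell$ is not constant. The variable $W$ has full support, and
$\prox(\cdot;\lambda)$ is continuous and onto. Hence $U$ has full support, and
$\Psi_*>\inf\ell$.

Now let $W':=sZ+tG$ and $B':=\M'(W';\lambda_t)$. Since $B\in\partial\ell(U)$,
\begin{align*}
\M(W';\lambda_t)&=\ell(W'-\lambda_tB')+\tfrac12\lambda_tB'^2\\
&\ge\ell(U)+B(W'-U)-\tfrac12\lambda_tB^2+\tfrac12\lambda_t(B'-B)^2 .
\end{align*}
The system \eqref{eq:system} gives $\E[BU]=0$ and
$\E[BW']=\lambda_t\E[B^2]=t^2/(\lambda_t\delta)$. Taking expectations, we get
\[
\Psi(s,t)\ge\Psi_*+\tfrac12\lambda_t\,\E(B'-B)^2 .
\]
If $B'=B$ almost surely, then $(s,t,\lambda_t)$ also solves \eqref{eq:system},
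because $\lambda_t/t=\lambda/\alpha$. Uniqueness then gives
$(s,t)=(\mu,\alpha)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\subsection{Smoothed losses}
For each integer $k\ge1$, choose a smooth, strongly convex $\ell_k:\R\to\R$ with
\begin{equation}\label{eq:smooth}
\ell_k\ge\ell\ \text{ on }\R,\qquad
\ell_k\le\ell+1/k\ \text{ on }[-k,k],\qquad \ell_k'(0)\ne0 .
\end{equation}
To do so, convolve $\ell$ with a narrow, smooth, even probability density of
compact support. By Jensen's inequality this does not decrease $\ell$. Then add
a small positive multiple of $w^2$ or of $(w-1)^2$, whichever leaves a nonzero
derivative at $0$. Let $x^{(k)}$ minimize $\sum_i\ell_k((Ax)_i)$. The letter $F$
still denotes the empirical risk \eqref{eq:erm} of the original loss.

\begin{lem}\label{lem:smooth}
Let $k=k(n)\ge n$ be deterministic. Write $x^{(k)}=(\hat s,\tilde x)$ and
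$\hat t=\|\tilde x\|$. Then, almost surely, $(\hat s,\hat t)\to(\mu,\alpha)$ and
$F(x^{(k)})\to\Psi_*$.
\end{lem}

\begin{proof}
Apply Theorem \ref{thm:density} to $L(u)=\sum_i\ell_k(u_i)$. Put $u:=Ax^{(k)}$
and $\nu:=\hat b/\|\hat b\|$. By \eqref{eq:g} and $A^T\nu=0$,
\begin{equation}\label{eq:id}
\|\hat sz+\hat t\hat g-u\|^2=\hat t^{\,2}d,\qquad
\nu^Tz=\nu^Tu=0,\qquad \nu^T\hat g=\sqrt d .
\end{equation}
For each fixed Borel function $h$ of polynomial growth,
\begin{equation}\label{eq:lln}
\frac1m\sum_{i=1}^mh(z_i,\hat g_i)\to\E\,h(Z,G)\qquad\text{almost surely.}
\end{equation}
Indeed, if $\hat g$ were standard normal and independent of $z$, the
fourth-moment bound would give probability $O(n^{-2})$ to a deviation of any
fixed size. By Theorem \ref{thm:density}, the true probability is $O(n^{-3/2})$,
and the Borel--Cantelli lemma applies. We use \eqref{eq:lln} for countably many
functions $h$ only.

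\medskip\noindent\underline{Lower bound.}
Define a convex function on $\R\times(0,\infty)$ by
\[
\Psi_n(s,t):=\frac1m\sum_{i=1}^m\M(sz_i+t\hat g_i;\lambda_t)
-\frac{t^2d}{2\lambda_tm}.
\]
Take $p=u_i$ in the definition of the $i$th envelope. The first identity in
\eqref{eq:id} then gives
\begin{equation}\label{eq:lower}
\Psi_n(\hat s,\hat t)\le F(x^{(k)}).
\end{equation}

\noindent\underline{Upper bound.}
Choose $R$ with $\E[B^2\mathbf 1\{|W|\le R\}]>0$. For rational
$\eps\in(0,\lambda)$, move the proximal point slightly towards its argument:
\[
p_\eps(w):=\prox(w;\lambda)+\eps\,\M'(w;\lambda)\,\mathbf 1\{|w|\le R\}.
\]
Then $\E(W-p_\eps(W))^2<\lambda^2\E B^2=\alpha^2/\delta$. Put
$w:=\mu z+\alpha\hat g$ and $u_i':=p_\eps(w_i)$. By \eqref{eq:lln}, we have
$\|w-u'\|<\alpha\sqrt d$ for large $n$. By \eqref{eq:id}, we have
$\nu^T(w-u)=\alpha\sqrt d$. Hence $\nu^T(u'-u)>0$. As $\nu$ is a positive
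multiple of $\nabla L(u)$, convexity gives $L(u)\le L(u')$.

By \eqref{eq:lln} again, $\|u'\|=O(\sqrt n)$, so eventually every $u_i'$ lies in
$[-k,k]$. Now \eqref{eq:smooth} and \eqref{eq:lln} give
\[
F(x^{(k)})\le\frac{L(u)}m\le\frac{L(u')}m
\le\frac1m\sum_{i=1}^m\ell(u_i')+\frac1k\ \to\ \E\,\ell(p_\eps(W)).
\]
As $\eps\to0$, the function $\ell\circ p_\eps$ converges uniformly to
$\ell\circ\prox(\cdot;\lambda)$, since the two differ only on $[-R,R]$.
Therefore
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}F(x^{(k)})\le\Psi_* .
\end{equation}

\noindent\underline{Combining the bounds.}
By \eqref{eq:lln}, $\Psi_n\to\Psi$ at all rational points. Finite convex
functions on an open convex set that converge on a dense subset converge
uniformly on compact subsets \cite[Theorem 10.8]{Roc70}. So $\Psi_n\to\Psi$
locally uniformly.

Consider a circle of any radius $\rho<\alpha$ around $(\mu,\alpha)$. By Lemma
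\ref{lem:psi}, there is $\eta>0$ such that $\Psi\ge\Psi_*+2\eta$ on this circle.
For large $n$, the function $\Psi_n$ is then above $\Psi_*+\eta$ on the circle
and below $\Psi_*+\eta$ at its center. By convexity, it is above $\Psi_*+\eta$
everywhere outside the circle. So \eqref{eq:lower} and \eqref{eq:upper} place
$(\hat s,\hat t)$ inside the circle for large $n$. Thus
$(\hat s,\hat t)\to(\mu,\alpha)$. It follows that
$\Psi_n(\hat s,\hat t)\to\Psi_*$, and the two bounds give $F(x^{(k)})\to\Psi_*$.
\end{proof}

\subsection{Returning to the original loss}
Fix $n$. By \eqref{eq:smooth}, for every $x\in\R^n$,
\[
F(x^{(k)})\le\frac1m\sum_{i=1}^m\ell_k((Ax)_i)\to F(x)\qquad\text{as }k\to\infty .
\]
So every limit point of $(x^{(k)})_k$ minimizes $F$. By compactness, almost
surely the following holds for all large $k$:
\begin{equation}\label{eq:near}
\|x^{(k)}\|>n,\quad\text{or}\quad
\|x^{(k)}-x^*\|+|F(x^{(k)})-F(x^*)|\le\frac1n
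\ \text{ for some minimizer $x^*$ of $F$.}
\end{equation}
We can therefore choose a deterministic $k(n)\ge n$ for which \eqref{eq:near}
fails with probability at most $n^{-2}$. Almost surely, \eqref{eq:near} then
holds for all large $n$, and Lemma \ref{lem:smooth} excludes its first
alternative. So for all large $n$, the risk $F$ has a minimizer
$x^*=(s^*,\tilde x^*)$, and
\[
s^*\to\mu,\qquad\|\tilde x^*\|\to\alpha,\qquad \min F\to\Psi_*>\inf\ell .
\]
Since $x_0$ is the first basis vector, the first two limits give
\eqref{eq:limits} for $x^*$. By the third limit and the next lemma, $x^*$ is the
only minimizer for large $n$. This proves Theorem \ref{thm:main}.

\subsection{On the uniqueness of the minimizer}

\begin{lem}
Let $m>n$. Almost surely, if $F$ has two distinct minimizers, then
$\min F=\inf\ell$.
\end{lem}

\begin{proof}
Let $\Sigma$ be the set of slopes of $\ell$ on the nondegenerate intervals where
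it is affine. This set is countable and $A$ has a density. Hence, almost surely:
\begin{enumerate}
\item[(i)] any $n$ rows of $A$ are linearly independent;
\item[(ii)] $\sum_{i\notin I}c_iA_i\notin\mathrm{span}\{A_i:i\in I\}$ whenever
$|I|<n$ and the coefficients $c_i\in\Sigma$ are not all zero.
\end{enumerate}
Let $x\ne x'$ be minimizers, and put $u:=Ax$, $u':=Ax'$ and
$I:=\{i:u_i=u_i'\}$. By (i), $|I|<n$. Optimality of $x$ provides
$b_i\in\partial\ell(u_i)$ with $\sum_ib_iA_i=0$. The numbers
$\ell(u_i')-\ell(u_i)-b_i(u_i'-u_i)$ are nonnegative and sum to zero, so they
all vanish. For $i\notin I$, the loss is therefore affine with slope $b_i$
between $u_i$ and $u_i'$, and so $b_i\in\Sigma$. Now (ii) gives $b_i=0$ for
$i\notin I$, and then (i) gives $b_i=0$ for $i\in I$. Thus every $u_i$ minimizes
$\ell$.
\end{proof}

\end{document}
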